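# A SHORT PROOF OF THE REDUNDANCY OF AXIOMS FOR BREGMAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov and Svaiter, and later Butnariu, Byrne and Censor, showed that the Censor–Lent definition of a Bregman function on $\mathbb{R}^n$ contains superfluous conditions. We derive this from one estimate, obtained by comparing two chord slopes on a compact set. The estimate holds for any function which is continuous and strictly convex on the closure of an open convex set and differentiable on that set. It gives at once both sequential consistency and the boundedness of Bregman balls, uniformly over bounded sets of centers. The argument is self-contained and uses no moduli of convexity, semicontinuity lemmas or subsequences.

*Key words and phrases.* Bregman function, Bregman distance, chord slope, sequential consistency, strict convexity.

## 1. Introduction

Throughout this note $S\subseteq\mathbb{R}^n$ is nonempty, open and convex, and $g$ is a real function whose domain contains $\mathrm{cl}S$. When $g$ is differentiable on $S$, its *Bregman distance* is

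$$D_g(y,x):=g(y)-g(x)-\langle\nabla g(x),y-x\rangle,\qquad y\in\mathrm{cl}S,\ x\in S, \tag{1.1}$$

and its *partial level sets* are

$$L_\alpha(x):=\{y\in\mathrm{cl}S\mid D_g(y,x)\le\alpha\},\qquad R_\alpha(y):=\{x\in S\mid D_g(y,x)\le\alpha\}.$$

Building on Bregman [2], Censor and Lent [7] adopted the following axioms.

**Definition 1.1** We call $g$ a *Bregman function* on $S$ when:

(i) $g$ is continuous on $\mathrm{cl}S$;

(ii) $g$ is strictly convex on $\mathrm{cl}S$;

(iii) $g$ is continuously differentiable on $S$;

(iv) $L_\alpha(x)$ and $R_\alpha(y)$ are bounded for all $x\in S$, $y\in\mathrm{cl}S$ and $\alpha\in\mathbb{R}$;

(v) $D_g(x^*,x^k)\to0$ whenever $x^k\in S$ and $x^k\to x^*$;

(vi) $y^k\to x^*$ whenever $x^k\in S$, $x^k\to x^*$, the sequence $\{y^k\}\subset\mathrm{cl}S$ is bounded, and $D_g(y^k,x^k)\to0$.

The main result of Butnariu, Byrne and Censor [3] is that a shorter list describes the same functions.

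**Definition 1.2** We call $g$ a *Bregman function* on $S$ when it satisfies (i) and (ii) above, together with:

(iii′) $g$ is differentiable on $S$;

(iv′) $R_\alpha(y)$ is bounded for all $y\in\mathrm{cl}S$ and $\alpha>0$;

(v′) $\langle\nabla g(x^k),x^*-x^k\rangle\to0$ whenever $x^k\in S$ and $x^k\to x^*\in(\mathrm{cl}S)\setminus S$.

Our purpose is to give a shorter proof of this equivalence and of the two stronger statements behind it, Theorems 2.3 and 3.2 of [3]. The results are known, and only the proof is offered as a contribution.

Bauschke and Borwein [1] and Kiwiel [8] noticed that the condition on $L_\alpha(x)$ can be dropped, and the weakening of (iii) is also in [1]. The substantial point is the removal of (vi). It is due to Solodov and Svaiter [10, Theorem 2.4], whose proof is the simplest earlier one known to us and the closest to ours. As we recall it, that proof has three stages: a restricted triangle inequality for $D_g$, a midpoint lemma about two sequences with different limits, and an argument by contradiction which shortens segments and extracts convergent subsequences. The proof in [3] instead develops the modulus of total convexity, proves that a generalized Bregman distance is lower semicontinuous up to the boundary, and treats consistency and level sets by two further arguments by contradiction.

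Here all these stages are replaced by the single line (2.4). It expresses $D_g(y,x)/\|y-x\|$ as the difference between a chord slope and a tangent slope, and places two chord slopes of fixed lengths between them. The difference of these two involves neither the gradient, which may blow up at the boundary, nor the length $\|y-x\|$, which may be unbounded. It is a positive continuous function on a compact set.

The ingredients have precedents. The difference just described is a multiple of the midpoint convexity gap, which Solodov and Svaiter also use. Bounding this gap below by compactness is the usual way to pass from strict to uniform convexity in finite dimensions; see [5, 11] for uniform convexity on bounded sets, and [5] for its relation to sequential consistency. The monotonicity of chord slopes also underlies the growth property of the modulus of total convexity in [4, Proposition 1.2.2].

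Section 2 proves the estimate and sequential consistency. Section 3 deduces the bound on level sets and the equivalence of the definitions. Section 4 recovers the application made in [3].

## 2. Chord slopes and sequential consistency

**2.1** In this section $g$ satisfies (i), (ii) and (iii′). For $x\in\mathrm{cl}S$, a unit vector $u$, and $t>0$ with $x+tu\in\mathrm{cl}S$, define the *chord slope*

$$q_t(x,u):=\frac{g(x+tu)-g(x)}{t}.$$

If $0<s<t$, strict convexity gives $g(x+su)<(1-\frac st)g(x)+\frac st\,g(x+tu)$, that is,

$$q_s(x,u)<q_t(x,u). \tag{2.1}$$

For $x\in S$, letting $s\searrow0$ yields

$$\langle\nabla g(x),u\rangle\le q_t(x,u). \tag{2.2}$$

In particular, $D_g\ge0$.

**2.2** The following property is called *sequential consistency* in [4].

**Theorem 2.2** *Let $g$ satisfy* (i), (ii) *and* (iii′). *If $\{x^k\}\subset S$ is bounded, $\{y^k\}\subset\mathrm{cl}S$, and $D_g(y^k,x^k)\to0$, then $\|y^k-x^k\|\to0$.*

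This is [3, Theorem 2.3]. That theorem is phrased for an extended-valued $f$ whose domain is closed and has nonempty interior; take $S=\mathrm{int}(\mathrm{dom}f)$, so that $\mathrm{cl}S=\mathrm{dom}f$. The proof rests on one lemma.

**Lemma 2.2** *Let $g$ satisfy* (i), (ii) *and* (iii′). *For every bounded set $E\subseteq S$ and every $\varepsilon>0$ there is $c>0$ such that*

$$\|y-x\|\le\max\{\varepsilon,\ D_g(y,x)/c\}\qquad\text{for all }x\in E,\ y\in\mathrm{cl}S. \tag{2.3}$$

**Proof.** The set

$$K:=\{(x,u)\mid x\in\mathrm{cl}E,\ \|u\|=1,\ x+\varepsilon u\in\mathrm{cl}S\}$$

is compact. On $K$ the function $q_\varepsilon-q_{\varepsilon/2}$ is continuous by (i) and positive by (2.1), so it is bounded below by some $c>0$. (If $K$ is empty, any $c>0$ will do.)

Let $x\in E$ and $y=x+ru\in\mathrm{cl}S$, with $\|u\|=1$ and $r>\varepsilon$. Then $(x,u)\in K$ because $\mathrm{cl}S$ is convex, and (2.1) and (2.2) give

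$$\frac{D_g(y,x)}{r}=q_r(x,u)-\langle\nabla g(x),u\rangle\ \ge\ q_\varepsilon(x,u)-q_{\varepsilon/2}(x,u)\ \ge\ c. \tag{2.4}$$

Thus $\|y-x\|>\varepsilon$ implies $\|y-x\|\le D_g(y,x)/c$. ∎

**Proof of Theorem 2.2.** With $E=\{x^k\mid k\in\mathbb{N}\}$, inequality (2.3) gives $\limsup_k\|y^k-x^k\|\le\varepsilon$ for every $\varepsilon>0$. ∎

## 3. The two definitions

**3.1** The same lemma gives [3, Theorem 3.2].

**Theorem 3.1** *Let $g$ satisfy* (i), (ii) *and* (iii′). *If $E\subseteq S$ is bounded and $\alpha\in\mathbb{R}$, then $\bigcup_{x\in E}L_\alpha(x)$ is bounded.*

**Proof.** By (2.3) with $\varepsilon=1$, each point of this union lies within distance $\max\{1,\alpha/c\}$ of a point of $E$. ∎

**3.2** It remains to match the two lists of conditions.

**Theorem 3.2** *Definitions 1.1 and 1.2 are equivalent.*

**Proof.** Either definition implies (i), (ii) and (iii′), so we assume these three. We show that (iii) and (vi) then hold, that (iv) is equivalent to (iv′), and that (v) is equivalent to (v′).

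*Condition* (iii). This is classical [9, Corollary 25.5.1], and it follows quickly from (2.2). Let $x^k\to x$ in $S$ and $\|u\|=1$. For every small $t>0$,

$$\limsup_k\,\langle\nabla g(x^k),u\rangle\le\lim_k q_t(x^k,u)=q_t(x,u).$$

Letting $t\searrow0$, and then repeating the argument with $-u$, we get $\langle\nabla g(x^k),u\rangle\to\langle\nabla g(x),u\rangle$. So $\nabla g$ is continuous on $S$.

*Condition* (iv). The sets $L_\alpha(x)$ are bounded by Theorem 3.1, and $R_\alpha(y)\subseteq R_1(y)$ for $\alpha\le0$. Hence (iv) is equivalent to (iv′).

*Condition* (v). Let $x^k\in S$ and $x^k\to x^*$. By (i) and (1.1), $D_g(x^*,x^k)\to0$ if and only if $\langle\nabla g(x^k),x^*-x^k\rangle\to0$. When $x^*\in S$, the latter holds by (iii). Hence (v) is equivalent to (v′).

*Condition* (vi). A convergent sequence $\{x^k\}$ is bounded, so Theorem 2.2 gives $\|y^k-x^k\|\to0$, and therefore $y^k\to x^*$. ∎

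**3.3** The theorem of Solodov and Svaiter also covers the case where the convergent sequence is in the first argument of $D_g$. This is not needed above, but the same constant handles it.

Let $E\subseteq\mathrm{cl}S$ be bounded and $\varepsilon>0$, and choose $K$ and $c$ as in the proof of Lemma 2.2; that choice did not require $E\subseteq S$. Take $y\in E$ and $x=y+ru\in S$ with $\|u\|=1$ and $r>\varepsilon$. The function $h(t):=D_g(y+tu,x)$ is convex and nonnegative on $[0,r]$ and vanishes at $r$, so $h(\varepsilon)\le h(0)$. It differs from $g(y+tu)$ by an affine function of $t$. Hence

$$c\varepsilon\le\varepsilon\big(q_\varepsilon(y,u)-q_{\varepsilon/2}(y,u)\big)=h(0)+h(\varepsilon)-2h(\varepsilon/2)\le2D_g(y,x).$$

Therefore Theorem 2.2 remains true when $\{y^k\}$, rather than $\{x^k\}$, is assumed bounded.

## 4. An application

For $i=1,\dots,I$, let $g_i$ satisfy (i), (ii) and (iii′) on a nonempty open convex set $S_i$, and let $C_i$ be a closed set meeting $\mathrm{cl}S_i$. On $U:=\bigcap_iS_i$ consider the proximity function

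$$F(x):=\sum_{i=1}^I\inf\{D_{g_i}(y,x)\mid y\in C_i\cap\mathrm{cl}S_i\}.$$

For Bregman functions $g_i$ and convex sets $C_i$, this is the function studied by Byrne and Censor [6]. It is shown in [3, Section 4] that the zeros of its closure are feasible points, and Lemma 2.2 gives this directly.

Suppose that $x^k\in U$, $x^k\to x^*$ and $F(x^k)\to0$. Fix $i$ and $\varepsilon>0$. Apply (2.3) to $g_i$ with $E=\{x^k\mid k\in\mathbb{N}\}$, and take the infimum over $y\in C_i\cap\mathrm{cl}S_i$. Since every term of $F$ is nonnegative, we obtain

$$\mathrm{dist}(x^k,C_i)\le\max\{\varepsilon,\ F(x^k)/c\}.$$

Letting $k\to\infty$ and then $\varepsilon\searrow0$ shows that $x^*\in C_i$. Thus $x^*\in\bigcap_iC_i$.
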